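# Unfolding Isotropically Oriented Ellipsoids From a Single Thick Slice

Claude

*Autonomous unpublished manuscript*

The joint distribution of the three semi-axes of isotropically oriented ellipsoids cannot be recovered from plane sections. We show that, if mean size is finite, it is determined by the distribution of individual silhouettes in one slice of any positive thickness $2\mu$. The inversion is explicit. We also find minimax rates, assuming known $\mu$, $n$ independent and exactly recorded silhouettes, and a $\beta$-Hölder density of semi-axes that are bounded away from zero and infinity. At an interior point with semi-axes $a>b>c$, the minimax mean squared error is of order $n^{-2\beta/(2\beta+3)}$, $n^{-2\beta/(2\beta+5)}$ or $(\log n)^{-2\beta}$, according as $a-c$ is greater than, equal to or less than $\mu$. Under the same bounds on size, but without smoothness, an implicit estimator attains the optimal Wasserstein rate even when outlines carry polynomially small errors. Finally, one thick slice gives an unbiased estimator of number per unit volume for isotropic, smooth, positively curved convex particles whose umbilic points have zero area.

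KEY WORDS: Identifiability; Ill-posed problem; Minimax rate; Particle number; Stereology; Thick slice; Triaxial ellipsoid; Wicksell's problem.

## 1. INTRODUCTION

Having solved the unfolding problem for spheres, Wicksell (1925, 1926) turned to ellipsoids. For plane sections this second problem has no general solution. Moran (1972) conjectured, and Cruz-Orive (1976) proved, that different distributions of isotropically oriented triaxial ellipsoids can give the same distribution of section ellipses. Unfolding methods have therefore restricted particle shape in advance. Yet shape is often the object of study, as it is for synaptic vesicles (Uchizono 1965).

Feuerverger and Hall (2000), who modeled such vesicles as spheres, showed that a thick slice differs statistically from a thin one: the radius density can be estimated at the rate available from direct data. We show that for ellipsoids the difference is greater still. Any positive thickness removes the indeterminacy. The population may be an arbitrary mixture of spheres, prolate and oblate spheroids and triaxial ellipsoids, provided that orientation is isotropic and mean size is finite. Unless all particles are spheres, the thickness is identified too.

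It is then natural to ask whether the direct-data rate also survives. The answer depends on a sharp threshold. For smooth, compactly supported densities, at points with distinct axes, that rate is attainable exactly when the longest and shortest diameters differ by more than the slice thickness. When they differ by less, the best rate is logarithmic. Thus thickness regularizes the problem only for particles sufficiently far from spherical.

We retain the usual idealizations that profiles are seen separately and none is lost. Results on rates assume independent profiles. We use the whole outline of each profile, which is taken to be exact except in Theorem 3. The article is theoretical and includes no numerical study.

Thick-slice formulas for spheres are due to Bach (1967) and Goldsmith (1967); see also Mecke and Stoyan (1980). For thin slices, Cruz-Orive (1976) solved the problem for spheroids known to be all prolate or all oblate, and Beneš and Krejčíř (1997) included their orientation. Van der Jagt, Jongbloed, and Vittorietti (2024) treated convex particles of one known shape. The nonparametric results that we know for triaxial ellipsoids need further data. Farr, Vukmanovic, Holness, and Griffiths (2018) obtained moments by using crystallographic orientations. Closest to our work, Møller (1988) reconstructed an ellipsoid from three parallel sections through it. Our Lemma 1(c) is a relative of his result, but below the threshold no profile permits such a reconstruction. Shape-free estimation of particle number ordinarily uses two thicknesses (Matheron 1976) or two matched sections (Sterio 1984).

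Section 2 gives the model, the inversion formulas and the estimators. Section 3 states the theorems, which are proved in the Appendix.

## 2. METHODOLOGY

### 2.1 Thick Slices of Ellipsoids

Let $x=(x_1,x_2,x_3)\in(0,\infty)^3$ list the semi-axes in random order, so that their distribution $F$ is symmetric. Write $a\ge b\ge c$ for the ordered values, and put
$$d(x)=a-c,\qquad \lambda=(x_1^2,x_2^2,x_3^2),\qquad \Lambda=\operatorname{diag}\lambda,\qquad \Sigma=R\Lambda R^T.$$
Here $R$ is uniform on the orthogonal group, and $E_R$ denotes expectation over $R$. The particle is the image of the unit ball under $\Sigma^{1/2}$. With $P$ of order $2\times2$ and $h>0$, write
$$\Sigma=\begin{pmatrix}P&v\\ v^T&h^2\end{pmatrix},\qquad w=v/h,\qquad Q=P-ww^T,\qquad \rho=(w^TP^{-1}w)^{1/2}.\tag{1}$$
Then $Q^{-1}$ is the leading block of $\Sigma^{-1}$, and $\rho^2=1-\det Q/\det P<1$.

The slice consists of the points whose height, or third coordinate, lies in $[z-\mu,z+\mu]$. The *profile* $Y=Y(\Sigma,z)$ is the vertical projection of the part of the particle inside the slice, observed up to translation. For a function $\phi$ of the profile, define
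$$(T\phi)(x)=E_R\int_{|z|<\mu+h}\phi\{Y(\Sigma,z)\}\,dz .$$
In a stationary isotropic system with $N_V$ particles per unit volume, the expected sum of $\phi$ per unit slice area is $N_V\int T\phi\,dF$. The law $G_F$ of a typical profile is therefore given by
$$E\phi(Y)=Z^{-1}\int T\phi\,dF,\qquad Z=\int T1\,dF=2\mu+2\int E_R(h)\,dF.\tag{2}$$
We assume throughout that $0<\mu<\infty$ and $\int a\,dF<\infty$. For spheres, (2) reduces to equation (4) of Feuerverger and Hall (2000).

### 2.2 What a Profile Reveals

The whole particle projects onto the ellipse with matrix $P$, which we call its *shadow*. Its section at height $h\tau$ projects onto the ellipse $\mathcal E_\tau$ with center $\tau w$ and matrix $(1-\tau^2)Q$. The *rim* is the curve on the particle where the tangent plane is vertical. Its heights fill $[-h\rho,h\rho]$.

Put $\tau_\pm=(z\pm\mu)/h$. Let $N\in\{0,1,2\}$ be the number of slice faces that cross the rim, that is, for which $|\tau_\pm|<\rho$. Then
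$$\int N\,dz=4h\rho,\qquad D(x)\equiv T\{I(N=2)\}(x)=2E_R(h\rho-\mu)_+.\tag{3}$$

The outline of the profile consists of arcs of $N+1$ ellipses (Lemma 1). If $N=1$, it reveals $Q$ and $ww^T$ but not $h$. If $N=2$, it reveals all three semi-axes. However, $N=2$ is possible only when $d(x)>\mu$ (Lemma 2).

### 2.3 Explicit Inversion

Following the adjoint method used by Feuerverger and Hall (2000), we look for statistics $\phi$ with prescribed $T\phi$. When $N\ge1$, define the observable quantities
$$\xi=\big(Q_{11},\,Q_{22},\,(Q^{1/2}ww^TQ^{1/2})_{11}\big),\qquad \Omega=\frac{N(\det Q)^2}{4\rho},\qquad \nu=\frac{NQ_{11}^{1/2}}{4\rho P_{11}}.$$
Any statistic with $N$ as a factor is taken to be 0 when $N=0$. Our basic formula is that, for $d(x)>0$ and $t\in(0,\infty)^3$,
$$T\Big[\Omega\,e^{-(t_1+t_3)\xi_1-t_2\xi_2}\cos\{2(t_1t_3\xi_3)^{1/2}\}\Big](x)=(abc)^3E_R\exp\Big(-\sum_jt_j\Sigma_{jj}\Big).\tag{4}$$
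The right side is a weighted Laplace transform of $\Sigma$. The statistic on the left does not involve $\mu$.

There are two companion formulas, also valid for $d(x)>0$. For each symmetric polynomial $p$, Lemma 4 constructs a polynomial $p^\circ$ such that
$$T\{\Omega\,p^\circ(\xi)\}(x)=(abc)^3p(\lambda).\tag{5}$$
Furthermore,
$$(T\nu)(x)=1.\tag{6}$$

Suppose now that $F$ has a density $f$ supported in $\mathcal I=[r_0,r_1]^3$, where $0<r_0<r_1<\infty$. Let $Y_1,\ldots,Y_n$ be independent with law $G_F$. In view of (6), we estimate $Z$ by $\hat Z$, the point of $[2(\mu+r_0),2(\mu+r_1)]$ nearest to $n/\sum_i\nu(Y_i)$. Fix an interior point $x^0$ of $\mathcal I$ with $x_1^0>x_2^0>x_3^0$, and let $\lambda^0$ be the corresponding value of $\lambda$.

If $d(x^0)\ge\mu$, we use the profiles with $N_i=2$, whose ordered semi-axes $X_i$ are known:
$$\hat f(x^0)=\frac{\hat Z}{6n\ell^3}\sum_{i:N_i=2}\frac{K\{(X_i-x^0)/\ell\}}{D(X_i)}.\tag{7}$$
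Here $\ell$ is a bandwidth. The kernel $K$ is bounded, has compact support in $\{t:t_1-t_3\ge1\}$, integrates to 1, and has vanishing moments of orders $1,\ldots,\lceil\beta\rceil$, where $\beta$ is the assumed smoothness of $f$.

If $d(x^0)<\mu$, we use (5). Let $K_0$ be a real function whose Fourier transform is smooth, compactly supported and equal to 1 near the origin. Take the Taylor polynomial of degree $C_0k$ of $k^3K_0\{k(\lambda-\lambda^0)\}$ about $\lambda^0$, where $C_0$ is a large fixed integer. Let $p_k$ be its average over permutations of $\lambda$, and put
$$\hat f(x^0)=\frac{8\hat Z}{n\lambda_1^0\lambda_2^0\lambda_3^0}\sum_{i=1}^n\Omega(Y_i)\,p_k^\circ\{\xi(Y_i)\}.\tag{8}$$

### 2.4 Implicit Inversion

Estimators (7) and (8) can be negative, and they require each outline to be resolved into arcs. In the spirit of Feuerverger and Hall's implicit method, we may instead fit a genuine distribution to the data.

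Measure the distance between planar compact sets by Hausdorff distance, minimized over translations. Let $W$ denote Wasserstein distance of order 1, either for this metric or for the Euclidean metric on $\mathcal I$. Let $\tilde G_n$ be the empirical distribution of the recorded profiles $\tilde Y_1,\ldots,\tilde Y_n$, which may contain errors. Let $\mathcal P$ be the class of all symmetric distributions on $\mathcal I$. We take $\hat F$ to be any measurable choice from $\mathcal P$ satisfying
$$W(G_{\hat F},\tilde G_n)\le\inf_{F'\in\mathcal P}W(G_{F'},\tilde G_n)+n^{-1}.\tag{9}$$
No smoothing parameter is needed.

## 3. THEORETICAL PROPERTIES

### 3.1 Identifiability

**Theorem 1.** *Formulas (4)–(6) hold whenever $d(x)>0$. Let $F$ and $F'$ be symmetric distributions on $(0,\infty)^3$ with finite means, and suppose that they give the same profile law at positive thicknesses $2\mu$ and $2\mu'$. If $\mu=\mu'$, then $F=F'$. If $F$ is not concentrated on spheres, then necessarily $\mu=\mu'$, and so again $F=F'$.*

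By Cruz-Orive's result, the uniqueness fails at $\mu=0$.

### 3.2 Explicit Inversion

Fix $\beta>0$. Let $\mathcal F$ be the class of symmetric densities on $\mathbb R^3$ that vanish outside $\mathcal I$ and have Hölder norm of order $\beta$ at most $B$. Assume $B$ is so large that some $f_0\in\mathcal F$ has norm less than $B$ and is positive in the interior of $\mathcal I$. Assume that $\mu$ is fixed and known, and that $Y_1,\ldots,Y_n$ are independent and recorded exactly. Let $x^0$ be an interior point of $\mathcal I$ with $x_1^0>x_2^0>x_3^0$. Call these conditions (C).

**Theorem 2.** *Under conditions (C), as $n\to\infty$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F}E\{\tilde f(x^0)-f(x^0)\}^2\asymp\begin{cases}n^{-2\beta/(2\beta+3)}&\text{if }d(x^0)>\mu,\\ n^{-2\beta/(2\beta+5)}&\text{if }d(x^0)=\mu,\\ (\log n)^{-2\beta}&\text{if }d(x^0)<\mu,\end{cases}$$
*where the infimum is over all estimators. The first two rates are attained by (7), with $\ell=n^{-1/(2\beta+3)}$ and $\ell=n^{-1/(2\beta+5)}$ respectively. The third is attained by (8), with $k$ the integer part of a small multiple of $\log n$. Moreover, $\sup_{\mathcal F}E(\hat Z-Z)^2=O(n^{-1})$.*

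The first rate is the one that would hold if every particle were extracted and measured. The third arises because below the threshold we see, in effect, five of the six entries of a randomly rotated matrix. As in limited-angle tomography (Natterer 1986), certain oscillations of $f$ are then damped exponentially. The constants in Theorem 2 depend on $x^0$ and $\mu$.

### 3.3 Implicit Inversion

The next result shows that identifiability does not depend on perfect measurement. It allows atoms, spheres and spheroids.

**Theorem 3.** *Let $\mu$ be fixed and known, and let $Y_1,\ldots,Y_n$ be independent with law $G_F$, where $F\in\mathcal P$. Suppose that each $\tilde Y_i$ is within distance $n^{-\alpha}$ of $Y_i$, for a fixed $\alpha>0$, the errors being otherwise arbitrary.*

*(a) The estimator (9) satisfies $\sup_{F\in\mathcal P}EW(\hat F,F)=O(1/\log n)$. No estimator improves on this order, even with exact profiles.*

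*(b) For each $\eta>0$ there is a $\gamma>0$ such that the same estimator satisfies $EW(\hat F,F)=O(n^{-\gamma})$, uniformly over those $F\in\mathcal P$ concentrated on $\{d\ge\mu+\eta\}$.*

We do not determine the best exponent in (b).

### 3.4 Counting Particles of General Shape

Formula (6) has an analog that does not require ellipsoids. Recall that a surface point is umbilic if its two principal curvatures are equal.

**Theorem 4.** *Let $\mathcal K$ be a convex body with $C^2$ boundary and positive Gaussian curvature, whose umbilic points have zero area. Let $Y(R,z)$ be the profile of $R\mathcal K$. For almost all $(R,z)$, the curvature of its outline is continuous apart from finitely many jumps. Write $\kappa_1<\kappa_2$ for the one-sided curvatures at a jump, and put*
$$\nu^*(Y)=\frac1{4\pi}\sum_{\rm jumps}\frac{\kappa_1^{3/2}}{(\kappa_2-\kappa_1)^{1/2}},$$
*an empty sum being 0. Then $E_R\int\nu^*\{Y(R,z)\}\,dz=1$ for every $\mu>0$.*

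Hence, in any stationary isotropic system of such particles, the sum of $\nu^*$ per unit area of one slice is unbiased for $N_V$. Shapes, sizes and thickness may all be unknown. We make no claim about the variance of this estimator or its sensitivity to errors in curvature.

## APPENDIX: PROOFS

Below, $C$ denotes a positive constant that may change from line to line. It never depends on $n$, $k$, $\ell$ or the unknown distribution. We write $u^T$ for the third row of $R$, so that $u$ is uniform on the sphere and $h^2=u^T\Lambda u$.

### Preliminary Lemmas

**Lemma 1.** *(a) The profile determines $N$. (b) If $N\ge1$, it determines $P$, $Q$, $ww^T$, $\rho$ and the values of $\tau_\pm^2$ for the faces that cross the rim. (c) If $N=2$, the profile and $\mu$ determine $(a,b,c)$. (d) If $d(x)>0$, then for almost all $R$ no profile is a disc.*

*Proof.* The profile is the union of the $\mathcal E_\tau$ over $\tau\in[\tau_-,\tau_+]\cap[-1,1]$. The support function of $\mathcal E_\tau$ in direction $\theta$ is strictly concave in $\tau$. Its maximum is $(\theta^TP\theta)^{1/2}$, attained at $\tau^*(\theta)=\theta^Tw/(\theta^TP\theta)^{1/2}$. The range of $\tau^*$ is $[-\rho,\rho]$. Hence the profile has support function
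$$H(\theta)=\tau\,\theta^Tw+\{(1-\tau^2)\theta^TQ\theta\}^{1/2},\qquad \tau=\operatorname{median}\{\tau_-,\tau^*(\theta),\tau_+\}.\tag{A.1}$$

If $N=0$, this describes a single ellipse. If $N\ge1$, the ellipses sharing an arc with the outline are the shadow and those $\mathcal E_{\tau_\pm}$ with $|\tau_\pm|<\rho$. They are distinct, since the shadow has the strictly largest area and the two sections have different centers. An arc determines its ellipse, so the profile determines these $N+1$ ellipses. This proves (a) and identifies $P$.

The eigenvalues of $P^{-1}(1-\tau^2)Q$ are $1-\tau^2$ and $(1-\tau^2)(1-\rho^2)$. They give $\tau^2$ and $\rho$, and hence $Q$ and $ww^T=P-Q$. This proves (b).

If $N=2$, the centers of the two sections are $2\mu|w|/h$ apart, which gives $h$. The sign of $w$ does not affect the eigenvalues of $\Sigma$, so (c) follows.

Finally, a disc requires $P$ or $Q^{-1}$ to be scalar. If $\Lambda$ is not scalar, each is a nontrivial polynomial condition on $R$. ∎

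**Lemma 2.** *(a) We have $\max_Rh\rho=d(x)$. Hence the continuous function $D$ is positive exactly where $d>\mu$. (b) Near a point with distinct coordinates and $d=\mu$, we have $D\asymp(d-\mu)_+^2$. (c) For $x\in\mathcal I$ and $\varepsilon>0$,*
$$\Pr(\rho<\varepsilon)\le C\varepsilon/d(x),\qquad E_R(1/\rho)\le C\{(a-b)(b-c)\}^{-1/2}.$$

*Proof.* Take $x=(a,b,c)$ and put $r=u^T\Lambda^{-1}u$. Block inversion gives $(h\rho)^2=h^2-1/r$. Expanding $h^2+a^2c^2r$ in the $u_j^2$ then yields
$$(a-c)^2-(h\rho)^2=\frac{(a^2-b^2)(b^2-c^2)}{b^2}\,u_2^2+\frac{(acr-1)^2}{r}.\tag{A.2}$$
The right side vanishes when $u_2=0$ and $u_1^2=a/(a+c)$. This proves (a), which is an inequality of Shisha and Mond (1967).

For (b), note that
$$r-(ac)^{-1}=\{u_1^2-a/(a+c)\}(a^{-2}-c^{-2})+u_2^2(b^{-2}-c^{-2}).$$
So (A.2) gives $d-h\rho\asymp u_2^2+\{u_1^2-a/(a+c)\}^2$, locally uniformly in $x$. The pair $(u_1,u_2)$ is a local coordinate system at each of the four zeros. Thus $\Pr(d-h\rho<s)\asymp s$ for small $s$. Now use $D=2\int_0^{(d-\mu)_+}\Pr(d-h\rho<s)\,ds$.

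For (c), we have $\rho\ge|v|/r_1^2$ and
$$|v|^2=\sum_{i<j}(\lambda_i-\lambda_j)^2u_i^2u_j^2\ge(a^2-b^2)^2u_1^2(1-u_1^2)+(b^2-c^2)^2u_3^2(1-u_3^2).$$
One of $a-b$ and $b-c$ is at least $d/2$, and each $u_j$ is uniform on $[-1,1]$. This gives the first bound. Since $(1-u_1^2)(1-u_3^2)\ge u_2^2$, we also have $|v|^2\ge2(a^2-b^2)(b^2-c^2)|u_1u_2u_3|$. The second bound follows because $|u_1u_2u_3|^{-1/2}$ is integrable on the sphere. ∎

The next lemma is the main step. After reweighting, $Q$ and $Q^{1/2}w$ behave as five entries of a uniformly rotated copy of $\Lambda$.

**Lemma 3.** *For every $x$ and every locally bounded measurable $\varphi$,*
$$E_R\{h(\det Q)^2\varphi(Q,Q^{1/2}w)\}=(abc)^3E_R\,\varphi(P,v).$$

*Proof.* Put
$$L=\begin{pmatrix}Q^{1/2}&w\\0&h\end{pmatrix},\qquad S=L^{-1}R\Lambda^{1/2}.$$
Since $LL^T=\Sigma$, the matrix $S$ is orthogonal. Also $S\Lambda S^T=L^TL$, whose upper blocks are $Q$ and $Q^{1/2}w$.

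The third row of $S$ is the transpose of $\Lambda^{1/2}u/h$. The map $u\mapsto\Lambda^{1/2}u/|\Lambda^{1/2}u|$ of the sphere has Jacobian $abc/h^3$. So this row is uniform under the probability measure $abc\,h^{-3}dR$.

If $O$ is orthogonal and fixes the third coordinate vector, replacing $R$ by $OR$ preserves $h$ and replaces $S$ by $OS$. Hence $S$ is uniform on the orthogonal group under the same measure. It remains to note that $h^2\det Q=(abc)^2$, so that $h(\det Q)^2=(abc)^3\cdot abc\,h^{-3}$. ∎

**Lemma 4.** *For all $t\in\mathbb C^3$,*
$$E_R\exp\Big(-\sum_jt_j\Sigma_{jj}\Big)=E_R\Big[e^{-(t_1+t_3)\Sigma_{11}-t_2\Sigma_{22}}\cos\{2(t_1t_3)^{1/2}\Sigma_{13}\}\Big].\tag{A.3}$$
*For each symmetric polynomial $p$ of degree at most $k$, where $k\ge1$, there is a polynomial $p^\circ$ of degree at most $k$ with $E_R\,p^\circ(\Sigma_{11},\Sigma_{22},\Sigma_{13}^2)=p(\lambda)$ for all $\lambda$. The absolute values of its coefficients sum to at most $C^k\sup_{x\in\mathcal I}|p(\lambda)|$.*

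*Proof.* Suppose first that $t$ is real and $t_1t_3<0$. For $s=\pm(-t_1t_3)^{1/2}$, the matrix
$$A=\begin{pmatrix}t_1+t_3&0&s\\0&t_2&0\\s&0&0\end{pmatrix}$$
has eigenvalues $t_1,t_2,t_3$. By rotation invariance, the left side of (A.3) equals $E_R\exp(-\operatorname{tr}A\Sigma)$. Averaging over the sign of $s$ gives (A.3). Both sides are entire in $t$, so it holds everywhere.

Compare the terms of degree $j$ in (A.3). For any real symmetric $A$ with eigenvalues $t_1,t_2,t_3$, we obtain
$$E_R(\operatorname{tr}A\Sigma)^j=E_R\sum_i\binom j{2i}\{(t_1+t_3)\Sigma_{11}+t_2\Sigma_{22}\}^{j-2i}(-4t_1t_3\Sigma_{13}^2)^i.\tag{A.4}$$

Scale $p$ so that its supremum is 1. Bernstein's growth inequality, applied in each variable, bounds $p$ by $C^k$ on $\{\lambda\in\mathbb C^3:\max|\lambda_j|\le3\}$. By symmetry, $p(\lambda)$ is a polynomial of degree at most $k$ in the six entries of $\Sigma$. By Cauchy's estimates on the unit polydisc, its coefficients have absolute sum at most $C^k$.

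Each monomial $y_1\cdots y_j$ in those entries is the average, over signs $\epsilon_i=\pm1$, of $\epsilon_1\cdots\epsilon_j(\sum_i\epsilon_iy_i)^j/j!$. Here $\sum_i\epsilon_iy_i=\operatorname{tr}A\Sigma$ with $\|A\|\le j$. Apply (A.4) to each term. This replaces the monomial by a polynomial in $(\Sigma_{11},\Sigma_{22},\Sigma_{13}^2)$ with the same mean and with absolute coefficient sum at most $(5j)^j/j!\le(5e)^j$. Summing over monomials defines $p^\circ$. ∎

We need two further identities. First, if $A$ is a positive definite $2\times2$ matrix and $O$ is a uniform rotation of the plane, elementary integration gives
$$E\{(\det A)^{1/2}/(OAO^T)_{11}\}=1.\tag{A.5}$$

Second, suppose that $\phi$ equals $q(y^2)$ on discs of radius $y$. For a sphere of radius $t^{1/2}$,
$$T\phi=2\mu q(t)+\int_0^tq(s)(t-s)^{-1/2}ds.\tag{A.6}$$
Put $M(t)=(2\mu)^{-1}e^{\kappa^2t}\operatorname{erfc}(\kappa t^{1/2})$, where $\kappa=\pi^{1/2}/(2\mu)$. This is the classical thick-slice inversion kernel. It is positive and decreasing, with Laplace transform $\{2\mu s^{1/2}(s^{1/2}+\kappa)\}^{-1}$. Hence the right side of (A.6) is identically 1 when $q=M$.

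### Proof of Theorem 1

If $d(x)>0$, then $\rho>0$ for almost all $R$. By (3) and Lemma 3,
$$T\{\Omega\varphi(\xi)\}(x)=E_R\{h(\det Q)^2\varphi(\xi)\}=(abc)^3E_R\,\varphi(\Sigma_{11},\Sigma_{22},\Sigma_{13}^2).$$
Lemma 4 now gives (4) and (5). Similarly,
$$T\nu=E_R(hQ_{11}^{1/2}/P_{11})=E_R\{(\Sigma_{11}\Sigma_{33}-\Sigma_{13}^2)^{1/2}/\Sigma_{11}\}.$$
Averaging over rotations about the second axis and using (A.5), we obtain (6).

Since $\det Q\le\xi_1\xi_2$, the statistic in (4) is bounded by a multiple of $N/\rho$. This is integrable, because $T(N/\rho)\le4a$. The statistic vanishes for spheres.

Let $F_*$ be the restriction of $F$ to $\{d>0\}$. Consider the measure on positive definite matrices induced by $(abc)^3Z^{-1}dF_*\,dR$. By (4), the profile law determines its Laplace transform at every positive diagonal matrix, without reference to $\mu$. The measure is rotation invariant, so its transform is finite and known at every positive definite matrix. These matrices form an open set. Hence the measure is determined, and so is $F_*/Z$.

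By Lemma 1(d),
$$\Pr(Y\text{ is not a disc})=\int2(\mu+E_Rh)\,dF_*/Z.$$
If $F_*\ne0$, this equation determines $\mu$.

Given $\mu$ and $s\ge0$, let $\phi$ equal $M(y^2-s^2)I(y>s)$ on discs of radius $y$, and 0 on other profiles. By (A.6) and Lemma 1(d), $T\phi$ is the indicator that the particle is a sphere of radius greater than $s$. Thus $(F-F_*)/Z$ is also determined. Normalizing $F/Z$ gives $F$. ∎

### Proof of Theorem 2: Upper Bounds

The densities in $\mathcal F$ are uniformly bounded. So (3) and Lemma 2(c) give
$$E(N/\rho)^2\le C\int_{\mathcal I}\{(a-b)(b-c)\}^{-1/2}dx\le C.\tag{A.7}$$
Hence $\nu(Y)$ has mean $1/Z$ and bounded variance, and $E(\hat Z-Z)^2\le C/n$. As $\hat Z$ is bounded, it suffices to treat (7) and (8) with $Z$ in place of $\hat Z$.

For small $\ell$, estimator (7) then has mean $\int K(t)f(x^0+\ell t)\,dt=f(x^0)+O(\ell^\beta)$. Its variance is at most
$$\frac C{n\ell^3}\int\frac{K(t)^2}{D(x^0+\ell t)}\,dt.$$
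By Lemma 2 and the support condition on $K$, the denominator in the integral is at least $C^{-1}$ if $d(x^0)>\mu$. It is at least $C^{-1}\ell^2$ if $d(x^0)=\mu$. This gives the first two upper bounds.

For (8), put $f^\#(\lambda)=\lambda_1\lambda_2\lambda_3f(x)/8$, extended by zero. This function is symmetric and has bounded Hölder norm on $\mathbb R^3$. By (5),
$$Z\,E\{\Omega p_k^\circ(\xi)\}=\int p_kf^\#\,d\lambda.$$
On the range of $\lambda$, the Taylor remainder in the definition of $p_k$ is at most $Ck^3(Ck)^{C_0k}/(C_0k)!$, with $C$ independent of $C_0$. This is $O(e^{-k})$ for large $C_0$. All moments of $K_0$ of positive order vanish, so $\int p_kf^\#=f^\#(\lambda^0)+O(k^{-\beta})$.

Finally, $|p_k|\le Ck^3$ on that range. Lemma 4 and (A.7) bound the variance of (8) by $C^k/n$. Taking $k$ to be a small multiple of $\log n$ gives the third upper bound. ∎

### Proof of Theorem 2: Lower Bounds

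We use Le Cam's two-point bound (Tsybakov 2009, chap. 2). If two single-observation laws have squared Hellinger distance $O(1/n)$, then under one of them any estimator errs by half the parameter separation with probability bounded away from 0. Our unnormalized measures have masses bounded away from 0 and $\infty$, so normalization increases Hellinger distance by at most a constant factor.

*Step 1: The case $d(x^0)>\mu$.* A profile can be simulated from a draw of $x$ with density $(T1)f/Z$, so we may suppose that $x$ is observed. Add to $f_0$ a symmetrized smooth bump at $x^0$, with integral 0, width $\ell$ and height a small multiple of $\ell^\beta$. The squared Hellinger distance is $O(\ell^{2\beta+3})$. Take $\ell=n^{-1/(2\beta+3)}$.

*Step 2: Oscillating perturbations.* Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the elementary symmetric functions of $\lambda$, regarded as functions of $x$ or of $\Sigma$. Let $\mathcal B$ be a small closed ball centered at $\sigma^0=\sigma(x^0)$. Its preimage consists of six permuted copies of a neighborhood of $x^0$. On each of these, $x\mapsto\sigma$ is a diffeomorphism.

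We use Ehrenpreis's cutoff functions. Convolve the indicator of the concentric ball of half the radius with $k$ mollifiers, each of radius a small multiple of $1/k$. The result $\chi_k$ takes values in $[0,1]$, is supported in $\mathcal B$, and equals 1 on a fixed neighborhood of $\sigma^0$. Its derivatives of order $j\le k$ are bounded by $(Ck)^j$, since each derivative can be placed on a different mollifier.

By the Jacobian formula for the spectral decomposition, a symmetric signed density $\delta$ for $x$ induces the density $\delta/J$ for $\Sigma$, where
$$J(x)=\text{const.}\;x_1x_2x_3\prod_{i<j}|x_i^2-x_j^2|.$$
Let $g_\delta$ be the induced density of $(Q,w,h)$. It equals $\delta/J$ times a Jacobian that is bounded above and below for $x\in\mathcal I$. For a large constant $\omega$, and $\zeta$ in a small fixed neighborhood of $(1,0,0)$, put
$$\delta(x)=J(x)\chi_k(\sigma)\cos\{\omega k\,\zeta^T(\sigma-\sigma^0)\}.\tag{A.8}$$
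We claim that, uniformly in $\zeta$,
$$\int\Big|\int h^jg_\delta(Q,w,h)\,dh\Big|\,d(Q,w)\le Ce^{-k},\qquad j=0,1.\tag{A.9}$$

To prove this, let $|\varphi|\le1$. Lemma 3 and the identity $h^2\det Q=\sigma_3$ give
$$\int h^j\varphi(Q,w)g_\delta=\int\frac{\varphi(P,P^{-1/2}v)}{(\det P)^{(j+3)/2}}\;\sigma_3^{(j+2)/2}\chi_k(\sigma)\cos\{\omega k\,\zeta^T(\sigma-\sigma^0)\}\,d\Sigma.$$
Integrate first over $\Sigma_{33}$, holding $(P,v)$ fixed. The vector $\sigma$ is affine in $\Sigma_{33}$, with slope $(1,\operatorname{tr}P,\det P)$. This slope is bounded on the support. So the phase is linear in $\Sigma_{33}$, with slope at least $\omega k/2$.

By Leibniz's rule, the $k$th derivative of $\sigma_3^{(j+2)/2}\chi_k$ along the line is at most $C(Ck)^k$. After $k$ integrations by parts, the inner integral is at most $C(2C/\omega)^k$. This is at most $Ce^{-k}$ for large $\omega$. The remaining integrand and its range are bounded, so (A.9) follows.

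In particular, $|\int\delta|\le Ce^{-k}$. Derivatives of $\delta$ of any fixed order $j$ are $O(k^j)$, so $k^{-\beta}\delta$ has bounded Hölder norm. For small fixed $\epsilon>0$ and large $k$, it follows that
$$f_1=\frac{f_0+\epsilon k^{-\beta}\delta}{1+\epsilon k^{-\beta}\int\delta}\in\mathcal F,\qquad f_1(x^0)-f_0(x^0)\asymp k^{-\beta}.\tag{A.10}$$
Both (A.9) and (A.10) remain true if $\delta$ is an average of the functions (A.8) over $\zeta$.

*Step 3: Distance between the data laws.* Give the statistician $(Q,w)$, the type of the slice position as listed below, and the additional quantity shown. By (A.1), these data determine the profile. The last column is the image of Lebesgue measure in $z$, for fixed $(Q,w,h)$.

| Type | Also revealed | Measure |
|---|---|---|
| $\tau_-\le-\rho,\ \tau_+\ge\rho$ | nothing | mass $2(\mu-h\rho)+2(h\rho-\mu)_+$ |
| $\tau_->-\rho,\ \tau_+\ge\rho$ | $\tau=\tau_-$ | density $h-hI(\tau<\rho-2\mu/h)$ on $(-\rho,1)$ |
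| $\tau_-\le-\rho,\ \tau_+<\rho$ | $\tau=-\tau_+$ | the same density |
| $\tau_->-\rho,\ \tau_+<\rho$ | $(h,z)$ | Lebesgue measure on an interval of length $2(h\rho-\mu)_+$ |

Let $\Gamma_0$ be the unnormalized density of these data under $f_0$. Write the corresponding signed density under $\delta$ as $\Gamma'+\Gamma''$. Here $\Gamma'$ arises from the terms $2(\mu-h\rho)$ and $h$, which are affine in $h$. By (A.9), $\int|\Gamma'|\le Ce^{-k}$. The part $\Gamma''$ arises from the other four terms, each of absolute mass $2(h\rho-\mu)_+$.

We have $\{(\Gamma_0+s)^{1/2}-\Gamma_0^{1/2}\}^2\le\min(|s|,s^2/\Gamma_0)$. Use the first bound where $|\Gamma'|\ge|\Gamma''|$ and the second elsewhere. The squared Hellinger distance between the data laws under $f_0$ and $f_1$ is then at most
$$Ce^{-k}+Ck^{-2\beta}\int(\Gamma'')^2/\Gamma_0.\tag{A.11}$$

*Step 4: The case $d(x^0)<\mu$.* Choose $\mathcal B$ so small that $d<\mu$ on the support of $\delta$. Then $\Gamma''=0$ by Lemma 2(a). Taking $k=\lceil\log n\rceil$ in (A.10) and (A.11) gives the result.

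*Step 5: The case $d(x^0)=\mu$.* Average (A.8) against a smooth probability density for $\zeta$ supported in the permitted neighborhood. Then $\delta=J\chi_k(\sigma)\Psi\{\omega k(\sigma-\sigma^0)\}$, where $\Psi$ is a Schwartz function and $\Psi(0)=1$.

Suppose that $g_\delta(Q,w,h)\ne0$ and $h\rho>\mu$. Then $\rho>\mu/r_1$ and $h\rho\le d(x)$, so $\mu/\rho$ is uniformly close to $h$ when $\mathcal B$ is small. Hence, for some fixed $s>0$, every $h'\in[\mu/\rho-s,h]$ gives semi-axes near $x^0$, and $g_{f_0}(Q,w,h')\ge C^{-1}$.

The values $h'<\mu/\rho$ in this interval contribute at least $C^{-1}$ to $\Gamma_0$ for each of the first three types, whatever the value of $\tau$. The value $h'=h$ does so for the fourth type. Thus $\Gamma_0\ge C^{-1}$ wherever $\Gamma''\ne0$. By the Cauchy–Schwarz inequality in $h$ and Lemma 2(b),
$$\int\frac{(\Gamma'')^2}{\Gamma_0}\le C\int g_\delta^2\,(h\rho-\mu)_+\le C\int\delta^2D\,dx\le C\int_{\mathbb R^3}\Psi(\omega kt)^2|t|^2dt\le Ck^{-5}.$$
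Taking $k=\lceil n^{1/(2\beta+5)}\rceil$ completes the proof. ∎

### Proof of Theorem 3

*Step 1: Stability of the measured quantities.* We use Łojasiewicz's inequality (Bochnak, Coste, and Roy 1998, cor. 2.6.7). If $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_2$ vanishes wherever $g_1$ does, then $|g_2|\le C|g_1|^\gamma$ for some $\gamma\in(0,1]$. Below, $\gamma$ may decrease from line to line.

The set $\Theta$ of pairs $(\Sigma,z)$ with $x\in\mathcal I$ and $|z|\le\mu+h$ is a compact semialgebraic subset of $\mathbb R^7$. By (A.1) and the Tarski–Seidenberg theorem, the distance between two profiles is continuous and semialgebraic on $\Theta^2$. It vanishes on the diagonal, so the profile is a Hölder function of $(\Sigma,z)$.

Empirical measures on $\Theta$ converge in mean Wasserstein distance at rate $n^{-1/7}$, uniformly in the underlying law (Dudley 1969). By Jensen's inequality and (9),
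$$EW(G_{\hat F},G_F)\le2EW(\tilde G_n,G_F)+n^{-1}\le Cn^{-\gamma}.\tag{A.12}$$

Let $V_1$ be the sum, and $V_2$ the product, of $(\rho^2-\tau_-^2)_+$ and $(\rho^2-\tau_+^2)_+$. The quantities
$$V_1,\quad V_1Q,\quad V_1ww^T,\quad V_2,\quad V_2\cdot(a,b,c)$$
are continuous and semialgebraic on $\Theta$. By Lemma 1 they are determined by the profile. By Łojasiewicz's inequality they are therefore Hölder functions of it.

Note that $V'|y-y'|\le|Vy-V'y'|+|y||V-V'|$ for $V,V'\ge0$. It follows that $V_1g(Q,ww^T)$ and $V_2g(a,b,c)$ are Hölder functions of the profile whenever $g$ is Lipschitz. The exponent is fixed, and the constant is at most $C\{\sup|g|+\operatorname{Lip}(g)\}$.

*Step 2: Approximate inversion.* Let $\psi$ be a symmetric function on $\mathcal I$ with $\sup|\psi|+\operatorname{Lip}(\psi)\le C$. For each $k\ge1$ we construct a function $\phi$ of the profile, with Hölder constant at most $C^k$, such that
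$$\sup_{\mathcal I}|T\phi-\psi|\le C/k.\tag{A.13}$$
Polynomial approximation was used similarly to control Wasserstein distance by Kong and Valiant (2017). The additional difficulty here is caused by nearly spherical particles.

We first match $\psi$ on spheres. Put $\psi_0(t)=\psi(t^{1/2},t^{1/2},t^{1/2})$ on $[r_0^2,r_1^2]$, and interpolate linearly to $\psi_0(0)=0$. The function $q(t)=\int_0^tM(t-s)\psi_0'(s)\,ds$ is Lipschitz, because $M$ has bounded variation. Let $\phi_0=q(\bar H^2)$, where $\bar H$ is the average of the support function over directions. Then $\phi_0$ is Lipschitz in the profile, and $T\phi_0=\psi$ on spheres by (A.6).

The function $T\phi_0$ is also Lipschitz on $\mathcal I$. To see this, substitute $z=(\mu+h)y$ with $|y|<1$. Then $1-\tau_-=(1+\mu/h)(1-y)$ and $1+\tau_+=(1+\mu/h)(1+y)$, while $|\tau^*|$ is bounded away from 1. So (A.1) is Lipschitz in $\Sigma$, uniformly in $y$ and $\theta$.

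Thus $(\psi-T\phi_0)/(abc)^3$ is a symmetric Lipschitz function of $\lambda$ that vanishes on spheres. By Jackson's theorem it lies within $C/k$ of a symmetric polynomial $p$ of degree at most $k$. Subtracting $p(\bar\lambda,\bar\lambda,\bar\lambda)$, where $\bar\lambda$ is the mean of the $\lambda_j$, we may assume that $p$ vanishes on spheres. Lemma 4 then gives $p^\circ(s,s,0)=0$ for all $s>0$.

For $0<\varepsilon<1$, define
$$\phi_1=\frac{3V_1(\det Q)^2p^\circ(\xi)}{8\max(\rho,\varepsilon)^3}.$$
By Step 1, its Hölder constant is at most $C^k\varepsilon^{-5}$. Since $\int V_1dz=8h\rho^3/3$, Lemmas 3 and 4 give
$$|T\phi_1-(abc)^3p(\lambda)|\le CE_R\{|p^\circ(\xi)|I(\rho<\varepsilon)\}\le C^k\varepsilon^{1/2}.$$
The last inequality follows from Lemma 2(c) if $d(x)>\varepsilon^{1/2}$. Otherwise it holds because $\xi$ is within $C\varepsilon^{1/2}$ of $(a^2,a^2,0)$, where $p^\circ$ vanishes. Taking $\varepsilon=C_1^{-k}$ with $C_1$ large, and $\phi=\phi_0+\phi_1$, proves (A.13).

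*Step 3: Proof of (a).* Let $F,F'\in\mathcal P$ have normalizing constants $Z,Z'$. By (2), (A.13) and an optimal coupling of the profile laws,
$$\Big|\int\psi\,d(F/Z-F'/Z')\Big|\le C/k+C^kW(G_F,G_{F'})^\gamma.$$
The choice $\psi=1$ bounds $|Z-Z'|$. By Kantorovich duality, a bound of the same form therefore holds for $W(F,F')$. Put $F'=\hat F$, use (A.12), and take $k$ to be a small multiple of $\log n$. This gives the upper bound.

For the lower bound, choose an interior point $x^0$ with distinct coordinates and $d(x^0)<\mu$. Use (A.8) with $\zeta=(1,0,0)$ and $k=\lceil\log n\rceil$, and omit the factor $k^{-\beta}$ from (A.10). As in Step 4 of the preceding proof, the squared Hellinger distance is $O(1/n)$. The function $k^{-1}\cos\{\omega k(\sigma_1-\sigma_1^0)\}$ has bounded Lipschitz constant, and its integral against $\delta$ is at least $(Ck)^{-1}$. So the two distributions are at least $(C\log n)^{-1}$ apart in $W$.

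*Step 4: Proof of (b).* Let $\chi$ be a Lipschitz function of $d$ with values in $[0,1]$, equal to 0 for $d\le\mu+\eta/2$ and to 1 for $d\ge\mu+\eta$. The function $TV_2$ is Lipschitz, and by Lemma 2(a) it is bounded away from 0 on the support of $\chi$ in $\mathcal I$.

By Step 1, $\phi=V_2\cdot(\psi\chi/TV_2)(a,b,c)$ has bounded Hölder constant. Also $T\phi=\psi\chi$. Hence
$$\Big|\int\psi\chi\,d(F/Z-F'/Z')\Big|\le CW(G_F,G_{F'})^\gamma.\tag{A.14}$$

Take $\psi=T1$, which is at least $2\mu$ and has integral 1 under both $F/Z$ and $F'/Z'$. Since $\chi=1$ almost surely under $F$, we obtain $\int(1-\chi)\,dF'\le CW(G_F,G_{F'})^\gamma$. So $\chi$ may be deleted from (A.14). Part (b) now follows from (A.12), as in Step 3. ∎

### Proof of Theorem 4

Let $\theta(t)=(\cos t,\sin t,0)$, and let $s(t)$ be the height of the point of $R\mathcal K$ with outer normal $\theta(t)$. That point is the gradient of the support function at $\theta(t)$. Let $A(t)$ be the Hessian of the support function there, restricted to the plane with basis $\theta'(t)$ and $(0,0,1)$. Its eigenvalues are the principal radii of curvature. The function $s$ is $C^1$, with $s'=A_{12}$.

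The shadow has curvature $1/A_{11}$ at normal direction $\theta(t)$. The horizontal section through the same point is a normal section, so its curvature is $(A^{-1})_{11}=A_{22}/\det A$. These relations are classical; compare Koenderink (1984).

The support function of a horizontal section is concave in its height. So, in direction $\theta(t)$, the profile agrees with the shadow if $|s(t)-z|\le\mu$, and with the section by the nearer face otherwise.

By Sard's theorem, for almost all $z$ both $z-\mu$ and $z+\mu$ are regular values of $s$. The curvature of the outline then jumps exactly at the finitely many solutions of $s(t)=z\pm\mu$. At each of them $A_{12}\neq0$ and
$$\kappa_1=\frac1{A_{11}},\qquad\kappa_2=\frac{A_{22}}{\det A},\qquad\frac{\kappa_1^{3/2}}{(\kappa_2-\kappa_1)^{1/2}}=\frac{(\det A)^{1/2}}{A_{11}|A_{12}|}.$$
Changing variable from $z$ to $t$ for each of the two faces gives
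$$\int\nu^*\,dz=\frac1{2\pi}\int_0^{2\pi}\frac{(\det A)^{1/2}}{A_{11}}\,I(A_{12}\ne0)\,dt.$$

Fix $t$. Rotating the body about $\theta(t)$ preserves its law and conjugates $A(t)$ by a plane rotation. The Gauss map is $C^1$, so the normals at umbilic points form a null set. Hence $A(t)$ is almost surely not scalar, and $A_{12}\ne0$ almost surely. By (A.5) the integrand has mean 1, which proves the theorem. ∎
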